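# A square-root law for blind attacks on locally certified quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric arguments show that quantum classifiers can have adversarial examples close to typical inputs. They do not show that an adversary can reach them, since an intercepted state comes without a description and measuring it causes damage. We determine the worst-case cost of this obstacle under local certification, up to logarithmic factors. Take any two equally likely classes of states on $n$ registers of dimension $d$, whose average states have quantum Wasserstein distance at most $k$, with $k\ge1$. We construct one channel, given neither the input's description nor its label, that brings every classifier within $\delta$ of random guessing. On average it makes $O(\sqrt{nk\log(nd)}/\delta)$ local tests of bounded size and overlap fail. Some tasks with pure product states require $\Omega(\sqrt{nk})$, or a logarithmic factor less for qubits, whereas classical data require only $O(k)$ for fixed $\delta$. Locality is essential. With entangled data and global tests, every input can be two bit flips from the other class while every channel causing constant error must inflict $\Omega(n)$ errors. The upper bound follows from a general theorem: $\chi$ nats of advice about a state can be replaced by physical operations at the price of $O(\sqrt{n\chi})$ failed local tests. Our adversary knows the data distribution and has unlimited computational power.

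---

Quantum states that are to be classified often pass through untrusted hands. Liu and Wittek [1], building on the classical curse of concentration [2], showed that very small perturbations suffice to fool an imperfect classifier of Haar-random states. Adversarial examples were then found numerically [3], and the concentration argument was extended to data generated from a Gaussian latent space [4].

These results locate a misclassified state near the input. To produce it, the adversary is assumed to know the input. For classical data this is harmless, because the input can be read. For quantum data, reading is itself a perturbation, and it may be much larger than the one the adversary intended. Quantum mechanics might therefore protect a classifier that geometry declares vulnerable.

Earlier work has studied state-independent perturbations [5], guarantees against weak, local and product attacks [6], and the measurement cost of gradient attacks on classical inputs [7]. Classically, the limits to robustness for an arbitrary distribution are set by the optimal transport distance between the classes [8, 9]. Quantum transport distances exist [10, 11]. To our knowledge, however, no general bound turns closeness of two quantum classes into a physical attack on an unknown input.

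In this paper we prove such a bound and show that it is nearly optimal. For pure product data, if the classes differ on a fraction $\epsilon$ of the registers, an adversary who does not know the input can destroy the label by disturbing a fraction of about $\sqrt\epsilon$. No concentration, symmetry or independence is assumed of the distribution. For some tasks the adversary can do no better. Entangled data obey the same upper bound under local tests, but can escape it under global tests. Table I summarises the three cases.

| Data | Distance between classes | Errors needed to destroy the label |
|---|---|---|
| Computational basis states | $k$ | $O(k)$ for every task |
| Pure product states | $k$ | $O(\sqrt{nk\log(nd)})$ for every task, $\Omega(\sqrt{nk})$ for some |
| Pure entangled states | $2$ | $\Omega(n)$ for some tasks |

*Table I. Expected number of errors inflicted by a channel that brings every classifier within a small constant of random guessing.*

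Suppose Alice receives a state and wants its label. Bob intercepts the state on the way. He knows the distribution from which it was drawn. His perturbation is judged by certification tests that the original state would have passed. To make this precise we need four definitions. All spaces are finite-dimensional and entropies are in nats.

**Definition 1.** A *task* consists of a random pair $(x,b)$, where the label $b$ is a uniform bit, and states $\sigma_x$ on $n$ registers $A=A_1\cdots A_n$ of dimension $d\ge2$. The class averages are $\rho_b=\mathbb E[\sigma_x\,|\,b]$. A *classifier* is any two-outcome measurement on $A$. Its *accuracy* is the probability that it returns $b$.

**Definition 2.** An *informed attack* replaces $\sigma_x$ by a state $\tilde\sigma$ depending arbitrarily on $(x,b)$. A *blind attack* replaces it by $\tilde\sigma=\Lambda(\sigma_x)$, where the channel $\Lambda$ does not depend on $(x,b)$. *Tests* are projectors $Q_{x,1},\dots,Q_{x,n}$ with $Q_{x,a}\sigma_x=0$. The *disturbance* of an attack is
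$$D=\mathbb E\sum_{a=1}^n\mathrm{Tr}(Q_{x,a}\tilde\sigma).\tag{1}$$
The tests are *$\ell$-local* if $Q_{x,a}$ acts on a nonempty set $J_a$ of at most $\ell$ registers, the sets do not depend on $x$, and each register lies in at most $\ell$ of them.

For pure states there is a standard choice, based on the quantum Hamming balls of [12]. Let $P_w$ project onto the span of the vectors $E|\sigma_x\rangle$, where $E$ acts on at most $w$ registers. The *standard tests* are $Q_{x,a}=1-P_{a-1}$. Their disturbance is the expected number of errors in the sense of quantum error correction.

For a pure product state $\sigma_x=\bigotimes_i\sigma_{x,i}$, the standard tests sum to $\sum_i(1-\sigma_{x,i})$. They are then equivalent to 1-local tests, and $D/n$ is the average infidelity of a register.

**Definition 3** ([10]). The *quantum Wasserstein distance* between the classes is
$$\|\rho_0-\rho_1\|_{W_1}=\min\Big\{\tfrac12\sum_i\|X_i\|_1:\ \sum_iX_i=\rho_0-\rho_1,\ X_i=X_i^\dagger,\ \mathrm{Tr}_{A_i}X_i=0\Big\}.\tag{2}$$

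Between two product states it equals the sum of the trace distances of the registers [10]. It is therefore at most $k$ if product samples from the two classes can be paired so as to differ on $k$ registers on average.

**Definition 4.** In an *advised protocol* Bob holds $A$, initially in the average state of the data, and an initially empty workspace $W$. There are finitely many steps, each with two parts.

1. An adviser replaces the current average state of $AW$ by a state of $AWB$ with the same marginal on $AW$.
2. Bob applies an instrument to $WB$ alone. It outputs a set $S$ of registers, new contents for them, and a new workspace. He overwrites the registers in $S$.

The *information* of the protocol is the sum over steps of $I(B:A|W)$. Its *cost* is the sum over steps of $\mathbb E|S|$.

For example, the advice $B$ may tell Bob which registers to overwrite, and may include fresh quantum states to put there. Our first result is that he can do without the adviser.

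**Theorem 1.** Take any ensemble of states with $\ell$-local tests, and any advised protocol with information at most $\chi$ and cost at most $\kappa$. Bob can discard a random set $T$ of registers, chosen independently of the data, and then generate all the advice by channels acting on the remaining registers and his workspace. For every $T$, the average state of the remaining systems after each step is exactly that of the protocol. The resulting blind attack has disturbance
$$D\le\ell\big(\kappa+\sqrt{2n\chi}\big).\tag{3}$$

*Proof.* We give the idea here and the details in Appendices A and B. Bob generates each piece of advice with a rotated Petz recovery map. If the advice has little conditional mutual information with the registers of a test, this map is close to one that does not touch them. For one step this is essentially the recoverability theorem of [13–15].

For many steps, the triangle inequality would let the error probability grow quadratically. We show by complex interpolation that it grows only linearly, even with arbitrary channels between the steps. Finally, discarding up to $M$ random registers reduces the typical conditional mutual information to $\chi/M$, by a chain-rule argument familiar from [16–18]. Balancing $M$ against $n\chi/M$ gives Eq. (3). $\square$

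The gentle measurement lemma [19] needs an almost certain outcome, and the gentle measurements of [20] come from differentially private algorithms. Theorem 1 needs only a bound on the mutual information. In exchange, it protects most local tests and not the global fidelity.

*Untrusted state transmission—* We now apply Theorem 1 to classification. Bob is not told the label, and Alice may choose her classifier after learning which channel he uses.

**Theorem 2a.** Take any task with $\ell$-local tests and $\|\rho_0-\rho_1\|_{W_1}\le k$, where $k$ is a positive integer. For every $0<\delta<1/2$ there is a blind attack after which every classifier has accuracy at most $1/2+\delta$, and whose disturbance satisfies
$$D\le\frac{4\ell}{\delta}\sqrt{nk\ln\big((n+1)d^2\big)}.\tag{4}$$

*Proof.* The decomposition in Eq. (2) gives an advised protocol that pushes the average state towards either class, using $O(k\log(nd))$ nats. Bob repeatedly tosses a coin and pushes towards the class it names. He stops after a random number of rounds, fewer than $R$. The true label then enters the final state in the same way as one of his coins. By Bessel's inequality, a bounded observable has average correlation at most $1/\sqrt R$ with $R$ independent coins. Theorem 1 removes the advice. See Appendix C. $\square$

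For product data there is a bound per register that does not depend on $n$.

**Theorem 2b.** Take a task with product states $\sigma_x=\bigotimes_i\sigma_{x,i}$ and $\ell$-local tests. Suppose the two class distributions have a coupling $(x_0,x_1)$ with
$$\mathbb E\,\frac1n\sum_i\tfrac12\|\sigma_{x_0,i}-\sigma_{x_1,i}\|_1\le\epsilon,\qquad 0<\epsilon\le1.$$
For every $0<\delta<1/2$ there is a blind attack after which every classifier has accuracy at most $1/2+\delta$, and whose disturbance satisfies
$$\frac Dn\le\frac{2\ell}{\delta}\sqrt{\epsilon\ln(ed/\epsilon)}.\tag{5}$$

*Proof.* The coupling lets the adviser move all registers at once, with advice of entropy at most $n\epsilon\ln(ed/\epsilon)$ per step. The rest follows Theorem 2a. See Appendix D. $\square$

Theorem 2b covers the setting of [1], where the registers are copies of one pure state, and it does so for an arbitrary distribution. If single copies from the two classes can be paired at trace distance $o(1/\log d)$, Bob can destroy the label with vanishing infidelity per copy. This holds for every number of copies, including far too few for tomography.

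*Protection from non-orthogonality—* The square root cannot be removed.

**Theorem 3.** Let $m\ge2$ be a power of two, $k$ a positive even integer, $n=km^2/2$ and $0<\eta\le1/2$. There is a task with pure product states on $n$ registers of dimension $m$, with the standard tests, such that:

1. The classes can be coupled so that paired samples differ on at most $k$ registers on average.
2. One fixed classifier has error probability at most
$$\eta+\frac{68\,D}{\eta\sqrt{nk}}\tag{6}$$
under every blind attack of disturbance $D$, even if Bob is told the label.

*Proof.* The registers are arranged in square arrays, and the label records whether some row of an array sums to zero. This is a variant of the tribes function [21]. Changes made without knowledge of the row sums rarely affect it. Learning a row sum disturbs the whole row in the conjugate basis, so we prepare a fraction $\eta$ of the arrays in that basis, as in quantum key distribution [22]. See Appendix E. $\square$

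For this task Theorem 2b applies with $\epsilon=k/n$. For small fixed $\delta$ and $\eta$, the upper and lower bounds differ by a factor $O(\sqrt{\log(n/k)})$. With $k=2$, an informed Bob changes at most two registers on average, while a blind Bob must damage $\Omega(\sqrt n)$. Appendix E also gives a version on qubits, which loses a further factor $O(\log(n/k))$.

*Protection from entanglement—* Theorem 2a allows entangled data but requires local tests. The standard tests of an entangled state are generally not local, and for them the conclusion fails.

**Theorem 4.** There is a constant $C$ with the following property. For all sufficiently large $n$ divisible by four, there is a task with pure states on $n$ qubits, with the standard tests, such that:

1. There is a bijection between the two uniformly distributed classes that changes each sample by two bit flips.
2. One fixed classifier has error probability at most $CD/n$ under every blind attack of disturbance $D$, even if Bob is told the label.

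*Proof.* The label is a bit in a table. Its address is held in a superposition of two locations, inside an error-correcting code. If Bob acts differently on the two addresses, he dephases the superposition, which is a logical error. If he treats all addresses alike, he must flip a constant fraction of the table. See Appendix F. $\square$

*Other applications—* Transport inequalities now give physical attacks. Suppose the average state $\omega=(\rho_0+\rho_1)/2$ satisfies $\|\rho-\omega\|_{W_1}^2\le Cn\,S(\rho\|\omega)$ for all $\rho$. This holds, for instance, for high-temperature Gibbs states of commuting local Hamiltonians [23]. Since $\rho_b\le2\omega$, we have $S(\rho_b\|\omega)\le\ln2$. For fixed $C,d,\ell,\delta$, Theorem 2a therefore destroys any balanced label with disturbance $O(n^{3/4}\sqrt{\log n})$.

Similarly, suppose a single copy is an $L$-Lipschitz function, in trace distance, of a standard Gaussian vector, as in [4]. Talagrand's inequality [24] gives $\epsilon\le2L\sqrt{2\ln2}$ in Theorem 2b for any balanced label. We do not claim that these bounds are optimal for these particular distributions.

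For pure product data with the standard tests there is also a converse. Suppose an informed attack of disturbance $D$, possibly with entangled outputs, holds every classifier to accuracy $1/2+\delta$. Appendix G shows that
$$\|\rho_0-\rho_1\|_{W_1}\le2\sqrt{2nD}+2\delta n.\tag{7}$$
Thus a distance of order $n$ rules out every attack with $D=o(n)$ and $\delta=o(1)$. A distance $o(n/\log(nd))$ yields such an attack, and a blind one, provided $\log d=o(n)$.

*Discussion—* The information–disturbance trade-off does protect quantum classifiers, and we have bounded how far. Under local certification it raises the fraction of damaged registers from $\epsilon$ to at most about $\sqrt\epsilon$, and some tasks attain this. With entangled data and global certification, a constant number of errors can become a constant fraction. Theorems 3 and 4 need no secret key and no computational assumption, although their tasks are constructed for the purpose.

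Several questions remain. We have not closed the logarithmic gaps, and the recovery maps in our attacks need not have efficient circuits. The square-root law also measures the separation of the classes by $W_1$. If we know only that an informed attack with infidelity $\epsilon$ per register makes two classes of pure product states identical, then Eqs. (4) and (7) give the exponent $1/4$. Theorem 3 rules out exponents above $1/2$, and we do not know the right value.

## Appendix A: Accumulation of errors in a sequence of recovery maps

Powers and logarithms of positive operators are taken on their supports. Identity factors are omitted, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

For $s=1,\dots,L$, let $\omega_{s-1}$ be a state on $JC_{s-1}$, and let $\Omega_s$ be a state on $JC_{s-1}B_s$ with marginal $\omega_{s-1}$. Let $\mathcal N_s$ be any channel from $JC_{s-1}B_s$ to $JC_s$, with Stinespring isometry $U_s$, and suppose $\omega_s=\mathcal N_s(\Omega_s)$. A bar over a state denotes its partial trace over $J$.

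With $|\Gamma\rangle=\sum_j|jj\rangle$ on $B_sB_s'$ and $t\in\mathbb R$, define
$$V_s=\Omega_s^{\frac{1+it}2}\omega_{s-1}^{-\frac{1+it}2}|\Gamma\rangle,\qquad \bar V_s=\bar\Omega_s^{\frac{1+it}2}\bar\omega_{s-1}^{-\frac{1+it}2}|\Gamma\rangle.\tag{A1}$$
Here $V_s$ dilates the rotated Petz map. It is an isometry on the support of $\omega_{s-1}$, and
$$\mathrm{Tr}_{B_s'}\big(V_s\omega_{s-1}V_s^\dagger\big)=\Omega_s.\tag{A2}$$
The operator $\bar V_s$ is a contraction acting trivially on $J$. Using the same $t$ in every step, put
$$V=U_LV_L\cdots U_1V_1,\qquad \bar V=U_L\bar V_L\cdots U_1\bar V_1.$$
Let $\beta(t)=\frac{\pi}{2(\cosh\pi t+1)}$, which is a probability density.

**Lemma 1.**
$$\int\beta(t)\,\big\|(V-\bar V)\,\omega_0^{1/2}\big\|_2^2\,dt\le\sum_{s=1}^LI(B_s:J|C_{s-1})_{\Omega_s}.$$

*Proof.* The interpolation method is that of [14, 15], applied here to the whole sequence at once. For complex $z$ define
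$$\mathcal M_s^z(X)=\mathcal N_s\big(\Omega_s^{1-z}\,\omega_{s-1}^{z-1}\,X\,\bar\omega_{s-1}^{-z}\,\bar\Omega_s^{z}\big),\qquad F(z)=\mathrm{Tr}\,\mathcal M_L^z\cdots\mathcal M_1^z(\omega_0).$$
The function $F$ is entire and is bounded on the strip $0\le\mathrm{Re}\,z\le1/2$.

*The line $\mathrm{Re}\,z=1/2$.* At $z=(1-it)/2$, the operator $\mathcal M_s^z(X)$ is the partial trace of $U_sV_sX\bar V_s^\dagger U_s^\dagger$ over $B_s'$ and the environment of $\mathcal N_s$. Hence $F(z)=\mathrm{Tr}(V\omega_0\bar V^\dagger)$. Since $V$ and $\bar V$ are contractions, $|F(z)|\le1$ and
$$\big\|(V-\bar V)\omega_0^{1/2}\big\|_2^2\le2-2\,\mathrm{Re}\,F\big(\tfrac{1-it}2\big).\tag{A3}$$

*The line $\mathrm{Re}\,z=0$.* Call $X$ *$\omega$-bounded* if $X=\omega^{1/2}Y$ with $\|Y\|_2\le1$. By Hilbert-space duality, this is equivalent to $|\mathrm{Tr}(ZX)|^2\le\mathrm{Tr}(\omega Z^\dagger Z)$ for all $Z$.

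If $X$ is $\Omega$-bounded and $\mathcal N$ is a channel, the Kadison–Schwarz inequality gives
$$|\mathrm{Tr}(Z\mathcal N(X))|^2\le\mathrm{Tr}\big(\Omega\,\mathcal N^\dagger(Z)^\dagger\mathcal N^\dagger(Z)\big)\le\mathrm{Tr}\big(\mathcal N(\Omega)Z^\dagger Z\big).\tag{A4}$$
So $\mathcal N(X)$ is $\mathcal N(\Omega)$-bounded.

Now let $z=iy$ and $X=\omega_{s-1}^{1/2}Y$ with $\|Y\|_2\le1$. The argument of $\mathcal N_s$ in $\mathcal M^z_s(X)$ is $\Omega_s^{1/2}Y'$, where
$$Y'=\Omega_s^{1/2-iy}\,\omega_{s-1}^{iy-1/2}\,Y\,\bar\omega_{s-1}^{-iy}\,\bar\Omega_s^{iy}.$$
The last two factors are contractions. Since $\mathrm{Tr}_{B_s}\Omega_s=\omega_{s-1}$,
$$\|Y'\|_2^2\le\mathrm{Tr}\big(Y^\dagger\omega_{s-1}^{-iy-1/2}\,\omega_{s-1}\,\omega_{s-1}^{iy-1/2}Y\big)\le1.$$
Thus $\mathcal M_s^{iy}$ maps $\omega_{s-1}$-bounded operators to $\omega_s$-bounded operators. The state $\omega_0$ is $\omega_0$-bounded. Taking $Z=1$ after the last step gives $|F(iy)|\le1$.

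*The point $z=0$.* The support projectors of $\omega_{s-1}$, $\bar\omega_{s-1}$ and $\bar\Omega_s$ all act as the identity on $\Omega_s$. Hence $\mathcal M_s^0(\omega_{s-1})=\omega_s$ and $F(0)=1$. For the same reason, $\mathrm{Tr}\,\mathcal M_s^0(X)=\mathrm{Tr}X$ whenever the range of $X$ lies in the support of $\omega_{s-1}$.

By Eq. (A4), every output of $\mathcal M_s^z$ has range in the support of $\omega_s$, and so does its derivative in $z$. When we differentiate $F$ by the product rule, the maps following the differentiated one therefore preserve the trace. This leaves
$$\begin{aligned}F'(0)&=\sum_s\frac{d}{dz}\Big|_{z=0}\mathrm{Tr}\big(\Omega_s^{1-z}\omega_{s-1}^z\bar\omega_{s-1}^{-z}\bar\Omega_s^z\big)\\&=\sum_s\mathrm{Tr}\,\Omega_s\big(-\ln\Omega_s+\ln\omega_{s-1}-\ln\bar\omega_{s-1}+\ln\bar\Omega_s\big)\\&=-\sum_sI(B_s:J|C_{s-1}).\end{aligned}$$

*Interpolation.* The function $u(w)=1-\mathrm{Re}\,F(w/2)$ is bounded and harmonic on $0\le\mathrm{Re}\,w\le1$. It is nonnegative on both boundary lines. Apply the Poisson formula for the strip and drop the contribution of the left boundary. For $0<\theta<1$,
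$$u(\theta)\ge\int\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,u(1-it)\,dt.$$
Divide by $\theta$ and let $\theta\to0$. Since $u(0)=0$, Fatou's lemma gives $-F'(0)/2\ge\int\beta(t)u(1-it)\,dt$. Equation (A3) completes the proof. $\square$

## Appendix B: Proof of Theorem 1

*The attack.* Let $M=\lfloor\sqrt{2n\chi}/\ell\rfloor+1$. If $M>n$, the right side of Eq. (3) is at least $n$ and Bob can discard everything. So assume $M\le n$.

Bob draws a uniformly random ordering $a_1,\dots,a_n$ of the tests, a uniform $r\in\{0,\dots,M-1\}$, and $t$ with density $\beta$. He discards $T=J_{a_1}\cup\dots\cup J_{a_r}$, and fills these registers with a fixed state at the end.

Trace $T$ out of every state of the protocol, and ignore new contents addressed to $T$. This gives an advised protocol on the remaining registers, because the instruments act only on $WB$. Bob runs this protocol, generating each piece of advice with the corresponding $V_s$ from Eq. (A1). Outside the support of $\omega_{s-1}$ he appends a fixed state, an event of probability zero. By Eq. (A2) and induction, all the average states are correct for every $(T,t)$. In particular, each overwritten set $S_s$ has the same distribution as in the original protocol.

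*One test.* Fix $T$ and a test $a$ with $J_a\cap T=\emptyset$. Apply Lemma 1 with $J$ the registers in $J_a$, and $C$ the other remaining registers together with the workspace. Choose $U_s$ to dilate the instrument, record $S_s$ in the environment, and swap the overwritten registers into the environment.

Let $G$ project onto the records in which no $S_s$ meets $J_a$. Then $G\bar V$ acts trivially on $J$, so $Q_{x,a}G\bar V\sigma_x^{1/2}=0$. The probability that the test fails on input $x$ is therefore
$$\big\|Q_{x,a}V\sigma_x^{1/2}\big\|_2^2\le\big\|(V-\bar V)\sigma_x^{1/2}\big\|_2^2+\big\|(1-G)V\sigma_x^{1/2}\big\|_2^2.$$
Both terms on the right are linear in $\sigma_x$.

Define $\phi(T)=\sum_sI(B_s:A_{T^c}|W)$, evaluated in the original protocol. By strong subadditivity, $\phi$ decreases as $T$ grows, and $0\le\phi\le\chi$. Average over $x$ and $t$. Lemma 1 and the chain rule give
$$\Pr[\text{test }a\text{ fails}\mid T]\le\phi(T)-\phi(T\cup J_a)+\sum_s\Pr[S_s\cap J_a\ne\emptyset].\tag{B1}$$

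*All tests.* The last term of Eq. (B1), summed over $a$, is at most $\ell\kappa$. At most $r\ell^2$ tests meet $T$, and we count all of them as failed.

Write $T_r$ for the union of the first $r$ supports. Given $a_1,\dots,a_r$, the index $a_{r+1}$ is uniform among the other tests. The differences in Eq. (B1) are nonnegative, so their expected sum is at most
$$\frac1M\sum_{r=0}^{M-1}n\,\mathbb E\big[\phi(T_r)-\phi(T_{r+1})\big]\le\frac{n\chi}M.$$
Since $M-1\le\sqrt{2n\chi}/\ell\le M$,
$$D\le\ell\kappa+\frac{\ell^2(M-1)}2+\frac{n\chi}M\le\ell\big(\kappa+\sqrt{2n\chi}\big).\qquad\square$$

## Appendix C: Proof of Theorem 2a

Write $\omega=(\rho_0+\rho_1)/2$ and $\Delta=(\rho_0-\rho_1)/2$. A classifier corresponds to an observable $-1\le O\le1$. Its accuracy after a channel $\Lambda$ is $\frac12+\frac12\mathrm{Tr}(O\Lambda(\Delta))$.

**Lemma 2.** Take an ensemble with average state $\tilde\omega$ and $\ell$-local tests, and let $\lambda>0$. Suppose an advised protocol, with information at most $\chi$ and cost at most $\kappa$, has the following form. Bob first tosses a fair coin $c=\pm1$ and keeps it in his workspace. All later states are block diagonal in $c$, and the final average state of $A$ given $c$ is $\tilde\omega+c\lambda\Delta$.

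Then for every integer $R\ge1$ there is a channel $\Lambda$ with $\|\Lambda(\Delta)\|_1\le1/(\lambda\sqrt R)$, whose disturbance on the ensemble is at most
$$\ell\big((R-1)\kappa+\sqrt{2n(R-1)\chi}\big).$$

*Proof.* Call the protocol, followed by discarding the workspace, a round. A round preserves $\tilde\omega$, so it can be repeated. Bob draws $r$ uniformly from $\{0,\dots,R-1\}$ and runs $r$ rounds as in Appendix B. He uses the information bound $(R-1)\chi$ for every $r$, so that $(T,t)$ is independent of $r$. Theorem 1 gives the bound on the disturbance.

Fix $(T,t)$, and trace $T$ out of $\tilde\omega$ and $\Delta$ without changing notation. Every round is now the same channel $\Psi$. The operators in Eq. (A1) commute with the coin observable. Hence $\Psi=(\Psi_++\Psi_-)/2$, where $\Psi_\pm$ are channels with $\Psi_\pm(\tilde\omega)=\tilde\omega\pm\lambda\Delta$.

For $-1\le O\le1$ and independent fair coins $c_1,\dots,c_R$, let
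$$g=\mathrm{Tr}\big(O\,\Psi_{c_R}\cdots\Psi_{c_1}(\tilde\omega)\big).$$
Then $|g|\le1$ and $\mathbb E[c_jg]=\lambda\,\mathrm{Tr}(O\Psi^{R-j}(\Delta))$. The coins are orthonormal random variables, so $\sum_j\mathbb E[c_jg]^2\le1$. By Cauchy–Schwarz,
$$\Big|\frac1R\sum_{r=0}^{R-1}\mathrm{Tr}\big(O\Psi^r(\Delta)\big)\Big|\le\frac1{\lambda\sqrt R}.$$
Maximising over $O$ and then averaging over $(T,t)$ proves the lemma. $\square$

We now construct the round. Split each $X_i$ in an optimal decomposition (2) into positive and negative parts. This gives
$$2\Delta=\sum_i(X_i^+-X_i^-),\qquad X_i^\pm\ge0,\qquad\mathrm{Tr}_{A_i}X_i^+=\mathrm{Tr}_{A_i}X_i^-.$$
Adding the same positive operator to $X_1^+$ and $X_1^-$, we may assume $\sum_i\mathrm{Tr}X_i^\pm=k$. Define the states
$$\tau=\frac1{2k}\sum_i(X_i^++X_i^-),\qquad\tilde\omega=\frac{\omega+\tau}2.$$
Then $\tilde\omega$ is the average of an ensemble that gives a true sample with probability $1/2$, and otherwise gives $\tau$ with all tests zero. The disturbance on the true task is twice the disturbance on this ensemble.

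Since $\omega\pm\Delta\ge0$, for $|\theta|\le1/2$ we have
$$\tilde\omega+\theta\Delta\ge\frac\tau2=\frac1{4k}\sum_i(X_i^++X_i^-).\tag{C1}$$
Suppose $c=+1$ and the current state is $\tilde\omega+\theta\Delta$. By Eq. (C1) it equals $Y+\frac1{4k}\sum_iX_i^-$ for some $Y\ge0$. A *move* consists of two steps.

1. The advice is a classical flag in $\{0,\dots,n\}$. The joint state is $Y\otimes|0\rangle\langle0|+\frac1{4k}\sum_iX_i^-\otimes|i\rangle\langle i|$. Bob stores the flag. If it is $i\ne0$, he overwrites $A_i$ with a fixed state.
2. The advice $B$ is one register. In branch $i\ne0$, its joint state with the registers other than $A_i$ is $X_i^+/(4k)$, with $B$ in the place of $A_i$. This is a valid extension because $\mathrm{Tr}_{A_i}X_i^+=\mathrm{Tr}_{A_i}X_i^-$. Bob overwrites $A_i$ with $B$. In branch $0$, the advice is a fixed state and he does nothing. He then discards the flag.

A move adds $\Delta/(2k)$ to the state. For $c=-1$ we exchange $X^+$ and $X^-$. After $k$ moves the state is $\tilde\omega+c\Delta/2$, and Eq. (C1) applies throughout.

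The two steps have information at most $\ln(n+1)$ and $2\ln d$. Each overwrites one register with probability $1/4$. With $L=\ln((n+1)d^2)$, Lemma 2 therefore applies with $\lambda=1/2$, $\chi=kL$ and $\kappa=k/2$.

Take $R=\lceil\delta^{-2}\rceil$. The accuracy is at most $1/2+1/\sqrt R\le1/2+\delta$, and on the true task
$$D\le\ell\Big(\frac k{\delta^2}+\frac{2\sqrt{2nkL}}\delta\Big).$$
If $k\le\delta^2n$, then $k/\delta^2\le\sqrt{nkL}/\delta$ and Eq. (4) follows. Otherwise the right side of Eq. (4) exceeds $n$, and a constant channel suffices. $\square$

If the data are computational basis states, we can dephase the $X_i^\pm$ in that basis. All states in the protocol are then diagonal, and Bob can sample the advice by reading the registers. Only the overwriting disturbs them, so $D\le k/\delta^2$ for the standard tests. This is the first row of Table I.

## Appendix D: Proof of Theorem 2b

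For a coupled pair $(x_0,x_1)$, abbreviate $\sigma_{b,i}=\sigma_{x_b,i}$. Write
$$\sigma_{0,i}-\sigma_{1,i}=t_i(\gamma_{1,i}-\gamma_{0,i}),$$
where $t_i$ is the trace distance and the $\gamma_{b,i}$ are states. With $q_i=t_i/(1+t_i)$, the state
$$\nu_i=(1-q_i)\sigma_{b,i}+q_i\gamma_{b,i}$$
is the same for $b=0$ and $b=1$.

The round starts from $\omega$. Bob's coin names a class $b'$, with $b'=0$ for $c=+1$. There are two steps. In each, the advice is $B=B_1\cdots B_n$, where $B_i$ holds either a $d$-dimensional state or an orthogonal blank state $\varnothing$. Bob overwrites $A_i$ with $B_i$ whenever $B_i$ is not blank.

In the first step the joint state of $AB$ is
$$\mathbb E\bigotimes_i\Big[\sigma_{b,i}\otimes\big((1-q_i)\varnothing+q_i\gamma_{b,i}\big)\Big],$$
averaged over the pair and an independent uniform $b$. Its marginal on $A$ is $\omega$. Overwriting produces $\nu=\mathbb E\bigotimes_i\nu_i$.

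In the second step, given $b'$, the joint state is
$$\mathbb E\bigotimes_i\Big[(1-q_i)\,\sigma_{b',i}\otimes\varnothing+q_i\,\gamma_{b',i}\otimes\sigma_{b',i}\Big].$$
Its marginal on $A$ is $\nu$. Overwriting produces $\rho_{b'}=\omega+c\Delta$.

In either step $B_i$ is non-blank with probability $\bar q_i=\mathbb Eq_i$, and $\sum_i\bar q_i\le\epsilon n$. Let $h$ be the binary entropy. Subadditivity gives
$$S(B)\le\sum_i\big(h(\bar q_i)+\bar q_i\ln d\big)\le\sum_i\bar q_i\ln\frac{ed}{\bar q_i}\le n\epsilon\ln\frac{ed}\epsilon,$$
because $q\ln(ed/q)$ is concave and increasing on $[0,1]$. Also $I(B:A|W)\le2S(B)$. So Lemma 2 applies with $\tilde\omega=\omega$, $\lambda=1$, $\kappa=2\epsilon n$ and $\chi=4n\epsilon\ln(ed/\epsilon)$.

Take $R=\lceil1/(4\delta^2)\rceil$. The accuracy is at most $1/2+\delta$, and
$$\frac Dn\le\ell\Big(\frac\epsilon{2\delta^2}+\frac{\sqrt{2\epsilon\ln(ed/\epsilon)}}\delta\Big).$$
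This implies Eq. (5) when $\epsilon\le\delta^2$. Otherwise the right side of Eq. (5) exceeds one, and a constant channel suffices. $\square$

## Appendix E: Proof of Theorem 3

*The task.* Let $m=2^r$, and label the basis of a register by the group $\mathbb Z_2^r$. Divide the registers into $k/2$ blocks, each an $m\times m$ array. For an array $y$, let $|y|$ be its number of nonzero entries and $u(y)$ its vector of row sums.

Put $f(y)=1$ if some row sum is zero, and $f(y)=0$ otherwise. For uniform $y$,
$$\Pr[f=0]=(1-1/m)^m\in[1/4,\,1/2].$$
Let $\mu_b$ be the uniform distribution conditioned on $f=b$. Its density is at most $4$.

Given the label $b$, the blocks are independent. With probability $1-\eta$ a block is $|y\rangle$ with $y\sim\mu_b$. With probability $\eta$ it is a uniformly random Hadamard basis state, which we call a decoy. The classifier picks a uniformly random block, measures it in the computational basis and outputs $f$.

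*Part 1.* Given $y\sim\mu_1$, add an independent uniform nonzero element to the first entry of each row with sum zero. The row sums become independent and uniform on the nonzero elements, and the array is uniform given its row sums. The result therefore has law $\mu_0$. The expected number of changes is $1/\Pr[f=1]\le2$. Apply this to every block that is not a decoy.

*Part 2.* Fix $b$ and a block. Averaging over the other blocks, Bob's attack induces a channel on this block. The channel is the same whether or not the block is a decoy. Write its Kraus operators as
$$K_\alpha|y\rangle=\sum_eK_{\alpha,e}(y)\,|y+e\rangle.$$
Expand the vector $K_e(y)=(K_{\alpha,e}(y))_\alpha$ as
$$K_e(y)=\sum_z\hat K_e(z)(-1)^{z\cdot y},$$
so that $K_\alpha=\sum_{e,z}\hat K_{\alpha,e}(z)X^eZ^z$.

The disturbances of an ordinary block and of a decoy are, respectively,
$$D_X=\mathbb E_{\mu_b}\sum_e|e|\,\|K_e(y)\|^2,\qquad D_Z=\sum_{e,z}|z|\,\|\hat K_e(z)\|^2.$$
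For the second formula, note that $Z^z$ shifts the label of a Hadamard basis state by $z$, while $X^e$ contributes a sign. Averaging over the basis state cancels the cross terms between different $e$.

Split $K_e=L_e+H_e$, where $L_e$ contains the terms with $|z|<m/2$. Parseval's identity and the density bound give
$$h:=\mathbb E_{\mu_b}\sum_e\|H_e(y)\|^2\le\frac{8D_Z}m.$$

The function $\|L_e(y)\|^2$ is a combination of characters $(-1)^{w\cdot y}$ with $|w|<m$. A character has zero conditional mean given $u(y)$ unless $w$ is constant along every row. For $|w|<m$ this forces $w=0$. Hence
$$\mathbb E\big[\|L_e(y)\|^2\,\big|\,u\big]=\lambda_e$$
does not depend on $u$. The same holds under $\mu_b$, whose density depends only on $u$.

For fixed $e$, the event $f(y+e)\ne f(y)$ depends only on $u$. It requires a row touched by $e$ to have sum zero before or after the shift. Its probability $p_e$ under $\mu_b$ is therefore at most $\min(1,8|e|/m)$. Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ twice, the error probability on an ordinary block is at most
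$$2\sum_e\lambda_ep_e+2h\le2\Big(\frac{16D_X}m+2h\Big)+2h\le\frac{32D_X+48D_Z}m.$$

The block contributes $(1-\eta)D_X+\eta D_Z\ge\eta(D_X+D_Z)$ to the disturbance. Average over $b$ and the $k/2$ blocks, and count every decoy as an error. The total error probability is at most $\eta+96D/(\eta km)$. Since $km=\sqrt{2nk}$, Eq. (6) follows. $\square$

Each register consists of $r$ qubits, and every sample is a product of the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. A failed register contains at least one failed qubit. We thus obtain a task on $n'=rn$ qubits whose classes differ on at most $k'=rk$ qubits on average. Its error probability is at most $\eta+68rD/(\eta\sqrt{n'k'})$, where $D$ now counts qubits and $r=\frac12\log_2(2n'/k')$.

## Appendix F: Proof of Theorem 4

*The task.* Let $m=n/2$. By [25] there are qubit codes of positive rate that correct a positive fraction of errors. So, for large $m$, an isometry $\mathrm{Enc}$ encodes $\mathbb C^m$ into $m$ qubits and corrects any $t\ge c_0m$ errors, where $c_0>0$ is a constant.

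To draw a sample with label $b$, choose $z\in\{0,1\}^m$ uniformly among the strings with exactly $m/2+1$ entries equal to $b$. Let $I$ be the set of these positions. Choose distinct $i,j\in I$ and a fourth root of unity $\theta$, all uniformly. The state is
$$\mathrm{Enc}|\xi\rangle\otimes|z\rangle,\qquad|\xi\rangle=\frac{|i\rangle+\theta|j\rangle}{\sqrt2}.$$
Flipping $z_i$ and $z_j$ is a bijection onto the samples with label $1-b$. This proves part 1.

The classifier decodes the first $m$ qubits, measures the address, and outputs the table entry at that address.

*Two consequences of small disturbance.* Fix $b$ and $z$, and let $D$ be the disturbance conditioned on them. Let $\zeta$ be the average infidelity of the decoded state with $\xi$. Let $N$ be the expected number of flipped table entries.

The decoder returns $\xi$ on every vector in the range of $P_t$, and $\sum_aQ_{x,a}\ge(t+1)(1-P_t)$. Vectors in the range of $P_w$ have at most $w$ flipped entries. Therefore
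$$\zeta\le\frac D{t+1},\qquad N\le D.\tag{F1}$$

*The error probability.* Encoding, attacking, decoding and measuring the table together form an instrument on $\mathbb C^m$. Let $K_\alpha$ be its Kraus operators, and let $e(\alpha)\in\{0,1\}^m$ be the corresponding patterns of flips. Write
$$K_\alpha|i\rangle=c_{\alpha,i}|i\rangle+|v_{\alpha,i}\rangle,\qquad\langle i|v_{\alpha,i}\rangle=0.$$
Suppressing $\alpha$ and averaging over $\theta$,
$$\begin{aligned}\mathbb E_\theta\|K\xi\|^2&=\tfrac12\big(|c_i|^2+|c_j|^2+\|v_i\|^2+\|v_j\|^2\big),\\ \mathbb E_\theta|\langle\xi|K|\xi\rangle|^2&=\tfrac14\big(|c_i+c_j|^2+|\langle j|v_i\rangle|^2+|\langle i|v_j\rangle|^2\big).\end{aligned}$$
Subtracting, summing over $\alpha$ and averaging over $i,j$ gives
$$\zeta\ge\mathbb E_{i,j}\sum_\alpha\Big(\tfrac14|c_{\alpha,i}-c_{\alpha,j}|^2+\tfrac12\|v_{\alpha,i}\|^2\Big).\tag{F2}$$

The average address state is maximally mixed on $I$. On input $|i\rangle$, the classifier can err only if the address changes or entry $i$ is flipped. Its error probability is thus at most
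$$\mathbb E_i\sum_\alpha\big(\|v_{\alpha,i}\|^2+|c_{\alpha,i}|^2e_i(\alpha)\big).$$
Insert $|c_{\alpha,i}|^2\le2|c_{\alpha,i}-c_{\alpha,j}|^2+2|c_{\alpha,j}|^2$. Given $j$, the index $i$ is uniform over $m/2$ positions. With Eqs. (F2) and (F1), the error probability is at most
$$8\zeta+\frac4m\,\mathbb E_j\sum_\alpha|c_{\alpha,j}|^2|e(\alpha)|\le8\zeta+\frac{4N}m\le\Big(\frac8{t+1}+\frac4m\Big)D.$$
Averaging over $b$ and $z$ proves part 2 with $C=16/c_0+8$. $\square$

## Appendix G: Proof of Eq. (7)

Let $\sigma=\bigotimes_i\sigma_i$ be pure. Let $\tilde\sigma$ be any state, and let $p_i$ be the infidelity of its $i$th register with $\sigma_i$. The operators
$$X_i=\big(\tilde\sigma_{1\dots i}-\tilde\sigma_{1\dots i-1}\otimes\sigma_i\big)\otimes\sigma_{i+1}\otimes\dots\otimes\sigma_n$$
sum to $\tilde\sigma-\sigma$ and satisfy $\mathrm{Tr}_{A_i}X_i=0$. This is the telescoping decomposition used in [10] for Marton's inequality.

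The channel that resets register $i$ to $\sigma_i$ has $\sigma_i$ as a Kraus operator. Its entanglement fidelity on $\tilde\sigma$ is therefore at least $(1-p_i)^2$. The Fuchs–van de Graaf inequality gives $\frac12\|X_i\|_1\le\sqrt{2p_i}$, and so
$$\|\tilde\sigma-\sigma\|_{W_1}\le\sqrt{2n\sum_ip_i}.$$

Let $\tilde\rho_b$ be the class averages after the attack. Convexity of the norm and concavity of the square root give
$$\|\rho_0-\tilde\rho_0\|_{W_1}+\|\rho_1-\tilde\rho_1\|_{W_1}\le2\sqrt{2nD}.$$
The bound on the accuracy means $\|\tilde\rho_0-\tilde\rho_1\|_1\le4\delta$. Finally, $\|X\|_{W_1}\le\frac n2\|X\|_1$ for every traceless Hermitian $X$ [10, Proposition 2]. The triangle inequality now gives Eq. (7). $\square$
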